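# Learning Whom to Let Go: Hiring a Team Without Assigning Its Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recruiter tests $N$ workers on $M<N$ tasks and obtains side-observations through a graph on the workers and a graph on the tasks. Singla, Horvitz, Kohli and Krause showed that a near-optimal team of $M$ workers can be hired with a budget governed by the domination number of the Cartesian product of the two graphs. Their algorithms also learn who should perform each task, which their objective does not require. Is it cheaper to learn only whom to keep?

For every pair of graphs, we determine the worst-case budget for hiring $M$ workers up to polylogarithmic factors. It can be smaller than the domination bound by a factor of about $\sqrt M$, and by no more. For regular graphs and $N\ge 2M$, we determine the budget to the same precision for every team size from $M$ to $N-1$, provided the allowed error is a constant factor below that of rejecting workers at random. In this setting the two graphs can reinforce each other. Rejecting $r\le M$ workers with loss at most $\epsilon$ takes $\tilde\Theta(M/\epsilon^2)$ tests when one graph is complete and the other is empty, but $\tilde\Theta(\sqrt{rM}/\epsilon^2)$ tests when both are complete.

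## 1 Introduction

A recruiter can be confident in a team without knowing which member is good at what. It is enough to be confident that nobody who was turned away was needed. The distinction matters most when few are turned away, as in the last round of a search or in trimming an existing workforce.

**Hiring and assigning.** Singla et al. (2015) call a team $\epsilon$-optimal if it *contains* an $\epsilon$-optimal worker for every task. Their algorithms solve the stronger problem of *naming* such a worker for every task. We call the first problem hiring and the second assigning, and we ask how their budgets compare.

**Two kinds of side-observation.** Think of workers as rows and tasks as columns. A test reveals part of a row and part of a column. To reject a worker, the recruiter must find, for each task, someone else who is about as good. Rows provide such substitutes for most tasks at once, and columns settle the few tasks that remain. The domination number does not capture this division of labor.

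**Our contributions** are as follows. All bounds are for the worst-case instance, with $\epsilon\le1/8$ and error probability $\delta\le 1/4$. They are tight up to factors polylogarithmic in $N/\delta$, which $\tilde\Theta$ hides.

- For arbitrary graphs, the budget for assigning is set by the hardest rectangle of the performance matrix. The budget for hiring $M$ workers is set by the hardest rectangle that is either a square or has at most $N-M$ rows (Theorem 1).
- The two budgets agree when $N\ge2M$. In general their largest possible ratio is $\tilde\Theta(\sqrt M)$ (Corollary 1).
- For regular graphs, $N\ge 2M$ and $\delta\le\min\{1,rM/N\}/400$, we give a closed formula for the budget needed to reject any number $r\le N-M$ of workers (Theorem 2).

## 2 Related Work

**Best action selection.** PAC bounds for one task are due to Even-Dar, Mannor and Mansour (2006) and Mannor and Tsitsiklis (2004). Multi-bandit versions were studied by Gabillon et al. (2011), by Scarlett, Bogunovic and Cevher (2019), and, with shared evaluations, by Antos, Millinghoffer and Antal (arXiv:2512.24959). All of these name an arm for each bandit.

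**Side-observations.** The closest result is Theorem 1 of Singla et al. (arXiv:1508.02823). It gives the upper bound $\tilde O(\gamma/\epsilon^2)$, where $\gamma$ is the domination number of the product graph, and it comes with no lower bound. For one task, Chen, He and Zhang (arXiv:2307.07264) give tight bounds for disjoint cliques. Russo, Song and Pacchiano (arXiv:2503.07824) give asymptotically optimal instance-dependent bounds for general feedback graphs.

**Sets that contain good arms.** The best arm retention problem of Chen, He and Zhang is the one-task version of our objective, without side-observations. Xue et al. (arXiv:2610.16840) select a few arms to serve many objectives and prove instance-dependent bounds. Their vector feedback corresponds to a complete task graph and an empty worker graph. Degenne and Koolen (2019) treat problems with many correct answers as $\delta\to0$. We know of no earlier minimax analysis of hiring on product graphs.

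**Techniques.** We use the greedy covering bound of Lovász (1975) and the change of measure of Kaufmann, Cappé and Garivier (2016). Our doubling search counts local maxima on a cycle, as in the leader election of Hirschberg and Sinclair (1980). Our bound for squares is related to the swapping argument for hidden matchings of Mande, Sanyal and Zamaraev (arXiv:2507.03151), and to the heavy-row argument for saddlepoints of Dallant et al. (arXiv:2401.06512). Priors with matching moments are a standard tool (Lepski, Nemirovski and Spokoiny 1999), and alternating weights on perfect squares appear in Špalek's (2008) dual polynomial for OR.

## 3 Problem Statement

**Tasks and workers.** There is a set $\mathcal W$ of $N$ workers and a set $\mathcal O$ of $M<N$ tasks. Each *cell* $(i,j)\in\mathcal W\times\mathcal O$ has an unknown distribution on $[0,1]$ with mean $\mu_{ij}$. All samples are independent. We write
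$$s=N-M,\qquad \ell=\lfloor\log_2N\rfloor+1,\qquad t_0=\Big\lceil \tfrac{2}{\epsilon^2}\ln\tfrac{2NM}{\delta}\Big\rceil ,$$
and assume $0<\epsilon\le1/8$ and $0<\delta\le 1/4$ throughout.

**Side-observation model.** Known undirected graphs $G_w$ on $\mathcal W$ and $G_o$ on $\mathcal O$ have closed neighborhoods $\mathcal N[\cdot]$. Testing $(i,j)$ yields one fresh sample from each cell of
$$(\mathcal N[i]\times\{j\})\cup(\{i\}\times\mathcal N[j]).$$
Thus $\gamma=\gamma(G_w\Box G_o)$ is the least number of tests that observe every cell.

**The objective.** A team $S$ is $\epsilon$-optimal if $\max_{i\in S}\mu_{ij}\ge\max_{i\in\mathcal W}\mu_{ij}-\epsilon$ for all $j$. For $M\le K<N$, consider algorithms that, on every instance, output an $\epsilon$-optimal team of at most $K$ workers with probability at least $1-\delta$. Let $B_K$ be the infimum of their worst-case expected numbers of tests. Singla et al. take $K=M$.

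Define $B_{\rm assign}$ in the same way for algorithms that must name an $\epsilon$-optimal worker for every task.

## 4 Algorithms for Hiring Without Assigning

### 4.1 Overview of the approach

Let $\hat\mu_{ij}$ be the mean of the first $t_0$ samples of cell $(i,j)$, whether or not they are ever observed. By Hoeffding's inequality, with probability at least $1-\delta$ every $\hat\mu_{ij}$ is within $\epsilon/2$ of $\mu_{ij}$.

The *champion* of task $j$ in a set $X$ of workers is the member of $X$ that maximizes $\hat\mu_{ij}$, with ties broken by a fixed order. It suffices to output a team containing the champion in $\mathcal W$ of every task. Both of our algorithms always do so, while reading only part of $\hat\mu$.

We *read* a set of cells *at cost $x$* by choosing $x$ tests that observe them all and repeating each test $t_0$ times.

### 4.2 Rectangles in the side-observation graphs

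For nonempty $A\subseteq\mathcal W$ and $T\subseteq\mathcal O$, put
$$u(A)=\max_{i\in\mathcal W}|\mathcal N[i]\cap A|,\qquad v(T)=\max_{j\in\mathcal O}|\mathcal N[j]\cap T|,\qquad \kappa(A,T)=\frac{|A|\,|T|}{\max\{u(A),v(T)\}}.$$
One test observes at most $u(A)+v(T)$ cells of $A\times T$. Our two graph parameters are
$$\Gamma_{\rm all}=\max_{A,T}\kappa(A,T),\qquad \Gamma=\max\{\kappa(A,T):\ |A|=|T|\ \text{ or }\ |A|\le s\}.$$
Shrinking a set does not increase $u$ or $v$. Shrinking a rectangle to a square therefore gives
$$\kappa(A,T)\le\frac{\max\{|A|,|T|\}}{\min\{|A|,|T|\}}\,\Gamma. \tag{1}$$

The *greedy cover* of $X\subseteq\mathcal W$ repeatedly picks the closed neighborhood containing the most uncovered members of $X$. Those members form a *star*. A *class* is the union of all stars with sizes in one interval $[2^d,2^{d+1})$, so there are at most $\ell$ classes. The same definitions apply to tasks.

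**Lemma 1.** *A worker class $A$ consists of at most $2|A|/u(A)$ stars, and a task class $T$ of at most $2|T|/v(T)$ stars. Any rectangle with at most $s$ rows can be read at cost $2\ell^2\Gamma$. Moreover $\Gamma_{\rm all}/2\le\gamma\le2\ell^2\Gamma_{\rm all}$.*

*Proof.* When the first star of $A$ is picked, all of $A$ is uncovered, so $u(A)<2^{d+1}$. The class has at most $|A|/2^d$ stars. The argument for tasks is the same.

One test observes a worker star in one column, or a task star in one row. Reading by columns or by rows, whichever is cheaper, a product $A\times T$ of classes costs at most $2\kappa(A,T)$. Every rectangle splits into at most $\ell^2$ such products, which gives both upper bounds. Finally, $\gamma\,(u(A)+v(T))\ge|A||T|$ for all $A$ and $T$. ∎

We also use Lovász's bound: if a set has a fractional cover of weight $\omega$ by sets of size at most $d$, then the greedy cover uses at most $(1+\ln d)\,\omega$ sets.

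### 4.3 Algorithm SquareSelect

The first algorithm is for $K=M$ and arbitrary graphs. A call receives a set $W'$ of $n$ workers and a set $O'$ of $m$ tasks, with $1\le n-m\le s$. It returns $m$ workers of $W'$ that include the champion in $W'$ of every task in $O'$. Sets that are too small are padded arbitrarily from $W'$. The first call is on $(\mathcal W,\mathcal O)$.

**Algorithm 1: SquareSelect$(W',O')$**

1. If $n\le2s$, read $W'\times O'$ and return the champions.
2. Split $W'$ and $O'$ into classes. Let $T$ be the largest task class. Call a worker class *large* if it has at least $n/(4\ell)$ members.
3. **Row step**, taken if some large class $A$ has $u(A)\le v(T)$.
   - Read $W'\times T$ by rows.
   - Choose a set $H$ of $|T|$ workers that includes the champions of the tasks in $T$.
   - Return $H\cup{}$SquareSelect$(W'\setminus H,\ O'\setminus T)$.
4. **Column step**, taken otherwise.
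   - Let $U$ be the union of the large classes. Read $U\times O'$ by columns.
   - Let $U_0$ be the workers in $U$ who are champion in $U$ of no task of $O'$. Let $U_1$ be those who are champion in $U$ of exactly one, and let $T_1$ be the set of their tasks.
   - If $|U_0|\ge n-m$, return $W'$ without $n-m$ members of $U_0$.
   - Otherwise put $W''=W'\setminus(U_0\cup U_1)$, compute $S''={}$SquareSelect$(W'',O'\setminus T_1)$, and put $F=W''\setminus S''$.
   - Read $F\times T_1$. Return $S''$ together with the champions in $F\cup U$ of the tasks in $T_1$.

The column step sets aside workers who each appear to be needed for one task. Their tasks are then checked only against the few workers whom the recursive call would reject.

### 4.4 Algorithm PanelSelect

The second algorithm rejects $r=N-K$ workers when $N\ge2M$ and both graphs are regular. Let $u$ and $v$ be the sizes of the closed neighborhoods in $G_w$ and $G_o$. Order the workers star by star along the greedy cover of $\mathcal W$. If a worker is the champion of no task in some pool containing them, then they can be rejected.

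**Algorithm 2: PanelSelect**

1. If $r\ge M/6$ or $M/v<r/u$, read the first $M+r$ workers on all tasks, by rows or by columns, whichever is cheaper. Reject $r$ of them who are not champions among them, and stop.
2. Place the first $n=\lceil3M/2\rceil$ workers, in order, on a cycle $P$.
3. Choose a uniformly random arc $C$ of $6r$ workers. The *panel* $P_a$ consists of the members of $P$ within cyclic distance $a$ of $C$. A task is *open at radius $a$* if its champion in $P_a$ lies in $C$.
4. Set $a=a_1:=\lceil\max\{r,\sqrt{rv}\}\rceil$. Read $P_a\times\mathcal O$, by rows if $v>r$ and by columns otherwise.
5. While $P_a\ne P$: read $P_{2a}\times\{j\}$ by columns for every task $j$ that is open at radius $a$, and then double $a$.
6. If $C$ contains $r$ workers who are champion in $P$ of no task, reject them. Otherwise return to step 3.

A task that is not open stays so at larger radii. Hence step 6 has all the information it needs.

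## 5 Performance Analysis

We state the two theorems with the proofs of their upper bounds, and then prove the lower bounds. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 5.1 Performance bounds for SquareSelect

**Theorem 1.** *For all graphs $G_w,G_o$ and all $N>M$, $\epsilon\le1/8$ and $\delta\le1/4$,*
$$\Omega\Big(\frac{\Gamma}{\epsilon^2\ell^5}\Big)\le B_M\le O(\ell^4\,\Gamma\,t_0),\qquad \Omega\Big(\frac{\Gamma_{\rm all}}{\epsilon^2}\Big)\le B_{\rm assign}\le2\ell^2\,\Gamma_{\rm all}\,t_0 .$$
*SquareSelect attains the upper bound on $B_M$ on every run.*

*Proof of the upper bounds.* The bound on $B_{\rm assign}$ follows from Lemma 1 by reading every cell.

*Correctness.* We use induction on $n$. Step 1 is correct. In a row step, the champion of a task outside $T$ either lies in $H$ or is found by the recursive call.

In a column step, no member of $U_0$ is a champion in $W'$, which justifies the early return. If $j\notin T_1$, its champion in $W'$ lies outside $U_0\cup U_1$ and therefore belongs to $S''$. If $j\in T_1$, its champion lies in $S''$ or in $F\cup U$, and it is returned in either case. At most $|S''|+|T_1|=m$ workers are returned. Since $|U_1|=|T_1|$ and $|H|=|T|$, both recursive calls satisfy $1\le n-m\le s$.

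*Cost of one step.* Step 1 costs at most $4\ell^2\Gamma$ by Lemma 1. In the other steps $m>n/2$, so $|T|\ge m/\ell>n/(2\ell)$. By (1), every large class $A$ has $\kappa(A,T)\le4\ell\Gamma$.

A row step costs at most
$$2n|T|/v(T)\le8\ell\,\kappa(A,T)\le32\ell^2\Gamma.$$
In a column step, each large class costs at most
$$2m|A|/u(A)\le2\ell\,\kappa(A,T)\le8\ell^2\Gamma,$$
and $F\times T_1$ costs at most $2\ell^2\Gamma$ because $|F|\le s$. So a column step costs $O(\ell^3\Gamma)$.

*Number of steps.* A row step removes more than $n/(2\ell)$ workers, so there are $O(\ell^2)$ row steps. In a column step $|U|\ge3n/4$, and counting tasks gives
$$n\ge m\ge|U_1|+2\big(|U|-|U_0|-|U_1|\big).$$
Hence $|U_0|+|U_1|\ge n/4$, and there are $O(\ell)$ column steps. The total cost is $O(\ell^4\Gamma)$. ∎

By Lemma 1, the domination bound of Singla et al. is therefore optimal for assigning, up to logarithms, on all graphs. We can also say exactly how much it can lose for hiring.

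**Corollary 1.** *If $N\ge2M$, then $\Gamma_{\rm all}\le2\Gamma$. In general $\Gamma_{\rm all}\le2\sqrt M\,\Gamma$. For every $M$, some graphs with $N=M+1$ have $\Gamma_{\rm all}\ge\lfloor\sqrt M\rfloor\,\Gamma/4$.*

*Proof.* If $N\ge2M$, every $A$ has a subset of size at most $s$ and at least $|A|/2$. This gives the first claim.

Now let $N<2M$. Any $M\times M$ square shows that $\Gamma\ge M$. With $d=\min\{|A|,|T|\}$, we have $\kappa(A,T)\le Nd$, and (1) gives $\kappa(A,T)\le N\Gamma/d$. Thus $\kappa(A,T)^2\le N^2\Gamma\le4M\Gamma^2$.

For the example, let $G_w$ be empty, and let $G_o$ consist of a clique and $\lfloor\sqrt M\rfloor$ isolated tasks. The isolated tasks give $\Gamma_{\rm all}\ge N\lfloor\sqrt M\rfloor$. A rectangle with one row has $\kappa\le M$. A square of side $d\le2\sqrt M$ has $\kappa\le4M$. A larger square has $v(T)\ge d/2$, and so $\kappa\le2M$. Hence $\Gamma\le4M$. ∎

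### 5.2 Performance bounds for PanelSelect

**Theorem 2.** *Let $G_w$ and $G_o$ be regular, with closed neighborhoods of sizes $u$ and $v$. Let $N\ge2M$, $1\le r\le N-M$, $\epsilon\le1/8$ and $\delta\le\min\{1,rM/N\}/400$. Put*
$$\Lambda=M\Big(\min\Big\{\frac ru,\frac{M+r}v\Big\}+\min\Big\{1,\sqrt{\frac rv}\Big\}\Big).$$
*Then*
$$\Omega\Big(\frac{\Lambda}{\epsilon^2\ell^{10}}\Big)\le B_{N-r}\le O(\ell\,\Lambda\,t_0),$$
*and PanelSelect attains the upper bound in expectation.*

The restriction on $\delta$ is necessary up to its constant. If $\delta\ge rM/N$, rejecting $r$ random workers meets the requirement with no tests.

*Proof of the upper bound.* By Lovász's bound, the greedy covers of $\mathcal O$ and $\mathcal W$ have $O(\ell M/v)$ and $O(\ell N/u)$ stars. Star sizes do not increase, so the first $x$ workers lie in $O(1+\ell x/u)$ stars. Step 1 therefore costs
$$O\big(\min\{M+\ell M(M+r)/u,\ \ell M(M+r)/v\}\big).$$
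If $r\ge M/6$, this is $O(\ell\Lambda)$ because $r\ge v/6$. If $r<M/6$ and $M/v<r/u$, the second term is $O(\ell\Lambda)$.

In the remaining case $r/u\le M/v$, so $\Lambda=rM/u+M\min\{1,\sqrt{r/v}\}$. Until $n$ workers are covered, at least $N/4$ are uncovered, and by averaging the next star has at least $u/4$ members. Thus an arc of $x$ workers meets $O(1+x/u)$ stars. Since $|P_a|\le8a$, step 4 costs $O(\ell M\sqrt{r/v})$ if $v>r$, and $O(M+rM/u)$ otherwise.

Fix $\hat\mu$, a task $j$ and a radius $a<n$. If $j$ is open, then $C$ contains a worker who beats, on task $j$, everyone within distance $a$. Such workers are more than $a$ apart, so there are at most $n/a$ of them. Each lies in $C$ with probability $6r/n$. So $j$ is open with probability at most $6r/a$, and the expected cost of step 5 is
$$\sum_{a=a_1,2a_1,\dots}\frac{6rM}{a}\cdot O\Big(1+\frac au\Big)=O\Big(\frac{rM}{a_1}+\frac{\ell rM}{u}\Big)=O(\ell\Lambda).$$

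At least a third of $P$ are champions of no task. Their expected fraction in $C$ is therefore at least $1/3$, and the fraction is at least $1/6$ with probability at least $1/5$. The trials are independent given $\hat\mu$, so the total expected cost is $O(\ell\Lambda)$. ∎

### 5.3 From noisy tests to exposed cells

All our hard instances are Bernoulli. A single test can sample many cells, so an algorithm might aggregate faint evidence across them. We prevent this by matching moments.

Put $h=2\epsilon$, $k=10\ell$ and $\tau=\lfloor1/(128h^2k^5)\rfloor$. A cell of *level* $z\in\{-k,\dots,k\}$ has mean $1/2-x_z$, where $x_z=\min\{hz^2,1/2\}$. Level $0$ beats every other level by more than $\epsilon$.

Let $\nu_e$ and $\nu_o$ be the laws of $\mathrm{Bin}(2k,1/2)-k$ conditioned to be even and odd, respectively. Then
$$p:=\nu_e(0)=2\cdot4^{-k}\tbinom{2k}k\ge1/\sqrt k .$$

The *prefix* of a cell is the list of its first $\tau$ samples. Let $f_z$ be the density of the prefix at level $z$ with respect to the uniform law, so that $f_0=1$. Let $f_e$ and $f_o$ be the mixtures of the $f_z$ under $\nu_e$ and $\nu_o$. A prefix is *typical* if, at that prefix, $f_z\in[1/2,2]$ for all $z$ and $|f_e-f_o|\le2^{-k}$.

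**Lemma 2.** *Whatever the levels are, all prefixes are typical with probability at least $0.99$.*

*Proof.* The case $\tau=0$ is trivial. Otherwise $\bar x=hk^2$ satisfies $\tau\bar x^2\le1/(128k)$. In particular $\bar x<1/4$ and $x_z=hz^2$. Encode the samples as signs $\sigma_t$, so that $f_z=\prod_t(1-2x_z\sigma_t)$.

By Hoeffding's inequality, $|\sum_t\sigma_t|\le2\bar x\tau+1/(8\bar x)$ except with probability $2e^{-k}$. Since $|\ln(1+y)-y|\le y^2$ for $|y|\le1/2$, this implies
$$|\ln f_z|\le1/4+8\bar x^2\tau<\ln2\qquad\text{for all }z.$$

For $d<k$ we have $\sum_z(-1)^z\binom{2k}{k+z}z^{2d}=0$, because this is a difference of order $2k$ of a polynomial of lower degree. So the moments of $x_z$ of order below $k$ agree under $\nu_e$ and $\nu_o$. Expanding the product and applying Parseval's identity gives
$$\mathbb E_{\rm unif}(f_e-f_o)^2\le\sum_{d\ge k}\binom\tau d(2\bar x)^{2d}\le2\cdot32^{-k}.$$
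Thus the event $|f_e-f_o|>2^{-k}$ has uniform probability at most $2\cdot8^{-k}$. At level $z$, its intersection with $\{f_z\le2\}$ has probability at most $4\cdot8^{-k}$. A union bound over the cells gives failure probability at most $6N^2e^{-k}<0.01$. ∎

A cell is *exposed* when it is observed for the $(\tau+1)$-th time. Simultaneous exposures are put in a fixed order. Any algorithm can be simulated by one that receives all prefixes, learns the level of each cell upon exposure, and generates the later samples itself. We analyze this simulation. Given the prefixes, it is a randomized decision tree that queries levels.

If the algorithm has worst-case expected budget $B$, we cut it off before it exceeds $100B$ tests. The cut-off occurs with probability at most $0.01$. Put
$$b=\frac{100B}{\tau+1},\qquad\text{so that}\qquad B=\Omega\Big(\frac b{\epsilon^2\ell^5}\Big). \tag{2}$$

### 5.4 Lower bounds in Theorem 1

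In this subsection, the *owner* of a task has level $0$ on it, and all other cells have level $1$.

**Rectangles with at most $s$ rows.** Let $|A|\le s$. Give the tasks $M$ distinct owners outside $A$. These owners form the only correct team.

For $(i,j)\in A\times T$, raising $\mu_{ij}$ to $1/2+h$ forces $i$ into the team. The probability of hiring $i$ then changes from at most $1/4$ to at least $3/4$. Each sample of this cell contributes at most $16h^2$ to the relative entropy between the two transcripts. By the chain rule and data processing, the number $Y_{ij}$ of observations of the cell in the first instance satisfies
$$16h^2\,\mathbb E Y_{ij}\ge{\rm kl}(1/4,3/4)>1/2 .$$
Summing over $A\times T$ gives $B_M\ge\kappa(A,T)/(256\epsilon^2)$.

**Assigning.** For any $A$ and $T$, choose a worker $w$ with $|A\setminus\{w\}|\ge|A|/2$, and let $w$ own every task. Apply the same argument to the event that $i$ is named for $j$, where $i\in A\setminus\{w\}$ and $j\in T$. It gives $B_{\rm assign}\ge\kappa(A,T)/(512\epsilon^2)$.

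**Squares.** Let $|A|=|T|=n$. If $n$ is bounded by a constant, the bound for a single cell suffices, so assume that $n$ is large.

Fix $j_0\in T$ and draw a uniform bijection $\pi:T\to A$. Worker $\pi(j)$ owns $j$ for each $j\in T\setminus\{j_0\}$. The other $M-n+1$ tasks receive fixed distinct owners outside $A$, which is possible because $N>M$. The only correct team omits exactly one member of $A$, namely $\pi(j_0)$. So the algorithm must identify that worker.

Condition on typical prefixes and on the internal randomness of the simulation. What remains is a decision tree that asks at most $Q=\lfloor b\,(u(A)+v(T))\rfloor$ questions of the form "is $\pi(j)=i$?" with $j\ne j_0$. The conditional probability of $\pi$ is proportional to a product of factors $1/f_1\in[1/2,2]$, one for each cell $(\pi(j),j)$ with $j\ne j_0$. Hence swapping two values of $\pi$ changes its probability by a factor of at most $16$.

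Let $t=\lceil n/4\rceil$. Given any $d<t$ values of $\pi$, swapping shows that a further prescribed value has probability at most $16/(n-d)\le32/n$. The positions of the first $t$ positive answers in the sequence of questions determine the cells concerned. So the tree receives $t$ positive answers with probability at most
$$\binom Qt(32/n)^t\le(128eQ/n^2)^t .$$

*Flag* a worker once $\lceil n/2\rceil$ questions about them have been asked, or when they are given as the answer, whichever comes first. At most $2Q/n+1$ workers are flagged.

Suppose $i$ is flagged after fewer than $t$ positive answers. Then at least $n-1-\lceil n/2\rceil-(t-1)\ge n/8$ tasks $j\ne j_0$ have no positive answer and no question about $(i,j)$. If $\pi(j_0)=i$, swapping $\pi(j_0)$ and $\pi(j)$ for such a task preserves all answers so far. Given those answers, each of the disjoint events $\pi(j)=i$ is therefore at least $1/16$ times as likely as $\pi(j_0)=i$. So $\pi(j_0)=i$ has conditional probability at most $128/n$.

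The success probability is thus at most
$$(128eQ/n^2)^t+(2Q/n+1)\cdot128/n .$$
On average it must be at least $3/4-0.02$, which forces $Q=\Omega(n^2)$. Hence $b=\Omega(\kappa(A,T))$, and (2) completes the proof of Theorem 1. ∎

### 5.5 Lower bound in Theorem 2

We make every worker look indispensable for many tasks. Fix $\beta\in[0,1]$. Independently, each column is of one of two types, with probability $1/2$ each.

- In a *plain* column, a uniformly random owner has level $0$. The other levels are drawn independently from $\nu_o$.
- In a *decoy* column, all levels are drawn independently from $(1-\beta)\nu_o+\beta\nu_e$.

By padding the team, we may assume that the rejected set $R$ has size exactly $r$. The algorithm fails if $R$ contains an owner.

Given the prefixes and the exposed levels, the columns remain independent, because the likelihood of the transcript factorizes over columns. Let $\phi_j$ be the posterior probability that column $j$ is plain with its owner in $R$. The posterior probability of failure is then at least
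$$1-\exp\Big(-\sum_j\phi_j\Big). \tag{3}$$

Let $a_0=\lfloor pM/(10240\,\ell)\rfloor$.

**Lemma 3.** *There is an absolute constant $c_1>0$ such that, under the hypotheses of Theorem 2, every integer $a$ with $r\le a\le a_0$ satisfies*
$$b>\frac{c_1}{\ell^3}\min\Big\{\frac{rM}{\min\{a,u\}},\ \frac{aM}v\Big\}.$$

*Proof.* Suppose not. Take $\beta=1/(8a)$, put $q=rp/(160a)$, and condition on typical prefixes.

*Step 1: the conditional law.* Over any set of cells in one column, typicality gives
$$\tfrac12\le\prod\big(1-\beta+\beta f_e/f_o\big)\le2 . \tag{4}$$
Relative to a column drawn entirely from $\nu_o$, the likelihood of the decoy type is thus at least $1/2$. That of the plain type is an average of values $1/f_o\le2$. So each column is a decoy with conditional probability at least $1/5$.

Within a decoy column the levels are still independent. Each is even with probability at most $2\beta$, and is $0$ with probability at least $\beta p/2$.

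*Step 2: many columns mislead.* Fix a set $R$ of $r$ workers. Call a column *misleading for $R$* if all of the following hold:

- it is a decoy;
- exactly one of its cells in $R$ has an even level, and that level is $0$;
- none of its first $a$ exposed cells outside $R$ has an even level.

To bound the number of such columns, draw the types, the plain columns and the rows in $R$ in advance. Give each column its own sequence of independent uniform variables on $[0,1]$. When a decoy cell outside $R$ is exposed, declare it even if the next variable of its column is below that cell's probability of being even. Then draw its level given its parity.

The third condition holds whenever the first $a$ variables of the column exceed $2\beta$. So the events that the columns mislead contain independent events, each of probability at least
$$\tfrac15\cdot r\cdot\tfrac{\beta p}2\cdot(1-2\beta)^{r-1+a}\ge q .$$
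For a fixed set $J$ of at most $M/2$ tasks, Chernoff's bound gives
$$\Pr\big(\text{fewer than }qM/4\text{ columns outside }J\text{ mislead for }R\big)\le e^{-qM/16}. \tag{5}$$

*Step 3: the heavily explored columns have a short description.* Call a column *busy* if more than $a$ of its cells are exposed during the run. Let $\theta_j$ be the number of tests on task $j$ divided by $\tau+1$, so that $\sum_j\theta_j\le b$.

A test on task $j$ observes $u$ cells of column $j$, and a test on a neighboring task observes one. Each exposed cell receives at least $(\tau+1)/2$ observations from one of these two sources. In a busy column, more than $a/2$ cells do so from the same source. Hence every busy column $j$ satisfies
$$\theta_j\ge\tfrac14\max\{1,a/u\}\qquad\text{or}\qquad\sum_{j'\in\mathcal N[j]}\theta_{j'}\ge a/4 .$$

At most $g_1=4b\min\{a,u\}/a$ columns satisfy the first inequality. The weights $4\theta_{j'}/a$ form a fractional cover, by closed neighborhoods, of the columns that satisfy the second. By Lovász's bound, those columns lie in at most $g_2=4b\ell/a$ closed neighborhoods.

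Let $\mathcal J$ be the family of unions of at most $g_1$ single tasks and at most $g_2$ closed neighborhoods. The busy columns always lie within some member of $\mathcal J$. For small enough $c_1$, our assumption on $b$, together with $a\le a_0$ and $p\ge(10\ell)^{-1/2}$, gives
$$\ell r\le qM/64,\qquad \ell(g_1+g_2)\le qM/64,\qquad g_1+g_2v\le M/2 .$$
So every $J\in\mathcal J$ has at most $M/2$ tasks, and there are at most $N^{r+g_1+g_2}\le e^{qM/32}$ pairs $(R,J)$.

Apply (5) to all these pairs. Except with probability $e^{-qM/32}\le e^{-4}$, at least $qM/4$ columns are not busy and mislead for the set $R$ that is actually rejected.

*Step 4: the remaining risk.* After the algorithm stops, reveal the levels in $R\times\mathcal O$ as well. In each of the columns just found, all revealed levels are odd, except for one level $0$ at some $i\in R$.

There are two explanations for such a column. The first is that it is plain with owner $i$. This has prior probability $1/(2N)$, and we write $D$ for the likelihood of the column's data under it. The second is that the column is a decoy. This has prior probability $1/2$ and, by (4), likelihood at most $2\beta pD$. Therefore
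$$\phi_j\ge\frac1{1+2N\beta p}\ge\frac{2a}{Np},$$
where we used $2N\beta p=Np/(4a)\ge1$. Summing over these columns,
$$\sum_j\phi_j\ge\frac{qM}4\cdot\frac{2a}{Np}=\frac{rM}{320N}.$$

Atypical prefixes, the cut-off and the exception in Step 3 have total probability below $0.04$. By (3), the algorithm fails with probability at least
$$0.96\big(1-e^{-rM/(320N)}\big)>\min\{1,rM/N\}/400\ge\delta ,$$
which is a contradiction. ∎

**The case $r\le a_0$.** Here $a_0=\Omega(M/\ell^2)$. Lemma 3 with $a=a_0$ gives
$$b=\Omega\big(\ell^{-5}\min\{rM/u,\ M^2/v\}\big).$$
Next take $a=\min\{a_0,a_1\}$, where $a_1=\lceil\max\{r,\sqrt{rv}\}\rceil\le M$. Then $a=\Omega(a_1/\ell^2)$, and Lemma 3 gives
$$b=\Omega\big(\ell^{-5}M\min\{1,\sqrt{r/v}\}\big).$$
Since $r\le M$, these two bounds yield $b=\Omega(\Lambda/\ell^5)$.

**The case $r>a_0$.** Take $\beta=0$. A test observes at most $\min\{u,r\}+v$ cells of $R\times\mathcal O$. Suppose that $b\,(\min\{u,r\}+v)\le rM/100$, so that at most $rM/100$ of these cells are exposed.

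With probability at least $0.48$, the prefixes are typical, the run is not cut off, and at least half of the columns are decoys. Then at least $0.49\,rM$ cells of $R\times\mathcal O$ are unexposed and lie in columns with no exposed level $0$.

Consider one such cell, and measure likelihoods relative to a column drawn from $\nu_o$. The hypothesis that this cell belongs to the owner has posterior weight $1/(2Nf_o)\ge1/(4N)$, while all hypotheses for the column together have weight at most $3/2$. So each such cell contributes at least $1/(6N)$ to $\sum_j\phi_j$. By (3), the failure probability is at least $0.48\,(1-e^{-rM/(13N)})>\delta$.

It follows that
$$b>\frac{rM}{100(\min\{u,r\}+v)}=\Omega\Big(\min\{r,M\}+\frac{rM}{\max\{u,v\}}\Big).$$
Since $r>a_0$ implies $M=O(\ell^2r)$, this is $\Omega(\Lambda/\ell^2)$.

In both cases, (2) completes the proof of Theorem 2. ∎

## 6 Comparing the Feedback Models

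The table evaluates Theorem 2 for $N=2M$ and $1\le r\le M$, with each graph either empty or complete.

| Worker graph | Task graph | Domination number $\gamma$ | $\epsilon^2B_{N-r}$ |
|---|---|---|---|
| empty | empty | $2M^2$ | $\tilde\Theta(rM)$ |
| complete | empty | $M$ | $\tilde\Theta(M)$ |
| empty | complete | $2M$ | $\tilde\Theta(M)$ |
| complete | complete | $M$ | $\tilde\Theta(\sqrt{rM})$ |

The domination number suggests that either graph alone delivers the whole benefit of side-observations. For rejecting one worker, the opposite holds. Either graph alone saves at most polylogarithmic factors, while the two together save a factor of about $\sqrt M$. PanelSelect compares its candidates with about $\sqrt M$ colleagues on all tasks, and then consults the whole pool on the roughly $\sqrt M$ tasks that are still open.

## 7 Conclusions and Future Work

Hiring a team can be polynomially cheaper than assigning its tasks. For teams of size $M$, the budget on every pair of graphs is determined by the squares and the rectangles with at most $N-M$ rows. For larger teams, with regular graphs and $N\ge2M$, it is determined by the two degrees and includes a square-root term that arises from combining rows and columns.

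Our bounds leave polylogarithmic gaps, including the factor $\ln(1/\delta)$. We have also not determined the budget for $K>M$ when the graphs are irregular or $N<2M$. In that range, the savings exploited by the two algorithms may interact.
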